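\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Dn}{\widehat{\mathbb{D}}_n}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Rounding Toward Zero Certifies Regularization Against Poisoning:
A Short Proof of the Wasserstein Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Farokhi's guarantee that distributionally-robust
training, and its Lipschitz-regularized relaxation, bound the loss on clean
data when the training set is poisoned. The difficulty of that result lies in
the Fournier--Guillin tail bound for the Wasserstein distance between a
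light-tailed distribution and its empirical version. We prove this bound
directly, with the same assumption and exponents, for every sample size. After
the $\ell_1$ norm is added to a suitably scaled Lipschitz function, rounding
toward zero can only decrease the function. Consequently, only the grid cells
that receive too few samples matter, and a scalar Chernoff bound controls them
all at once. Unbounded support needs no separate treatment, and no martingale
or Poissonization is used.
\end{abstract}

\section{Introduction}
An adversary who controls part of a training set can steer the model that is
learned from it~\cite{biggio}. Regularization is a known
defence~\cite{demontis}, and Farokhi~\cite{farokhi} gave a general explanation
of why it works. If the empirical loss is penalized by a suitable multiple of
its Lipschitz constant in the data, then, with high probability, the optimal
value bounds the expected loss of the trained model on clean data.

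The proof in~\cite{farokhi} takes a few lines once one knows that the empirical
distribution is close, in the Wasserstein distance, to the distribution that
generated it. That fact is imported from Fournier and
Guillin~\cite[Theorem~2]{fg}, and it contains almost all of the work. A simpler
proof of the guarantee must therefore include a simpler proof of this fact.

Our proof rests on an asymmetry. The empirical frequency of a set of
probability $m$ can overshoot $m$ with a Poisson-like tail, but it undershoots
with a Gaussian tail at scale $\sqrt{m/n}$, however small $m$ is. Undershoots
can thus be added over infinitely many sets, with no regard to their
dependence. We show that the Wasserstein distance is bounded by a rounding
error, the deviation of one sample mean, and a weighted sum of undershoots.
The only result we cite in the proof is the Kantorovich--Rubinstein formula,
which also serves as a definition of the distance in~\cite{farokhi}.

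Section~\ref{sec:related} compares the argument with earlier ones, and
Section~\ref{sec:wasserstein} recalls the distance. The complete proof is in
Section~\ref{sec:main}. Section~\ref{sec:regression} lists the regularizers for
regression, and Section~\ref{sec:conclusions} closes the paper.

\section{Related Work}\label{sec:related}
The passage from a Wasserstein tail bound to an out-of-sample guarantee is due
to Mohajerin Esfahani and Kuhn~\cite{ek}, and its use against poisoning to
Farokhi~\cite{farokhi}. We keep these steps. Fournier and Guillin~\cite{fg}
prove the tail bound for compact support and a Poisson number of samples, then
remove the Poissonization, and then glue the estimates over dyadic annuli,
following~\cite{dss}. Larsson, Park and Wiesel~\cite{lpw} show that the tails of
the distribution contribute through a single sample mean, as they do here.
Their proof takes the compact case from~\cite{fg} and adds annuli and
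self-normalized empirical processes.

The shortest earlier route that we know has three stages before the easy range
of large deviations. One proves a dyadic transport bound on a bounded set,
extends it over annuli to bound the expected distance
(see~\cite[Theorem~1]{fg} or~\cite{lei}), and obtains concentration around the
expectation from a martingale inequality for unbounded
differences~\cite{df,lei}. The proof below keeps one dyadic sum and dispenses
with both the annuli and the martingale.

Closest to our probabilistic step is the work of Dedecker, Fischer and
Michel~\cite{dfm}, who estimate each cell separately by Rosenthal's inequality
and add the results. Their two-sided estimate carries a term that is the same
for every cell, so it cannot be summed over an infinite grid. For unbounded
support they decompose the space and invoke~\cite[Lemma~13]{fg}. Our one-sided
estimate has no such term. These papers also cover other transport costs and
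weaker tail conditions; our comparison concerns only the statement needed
in~\cite{farokhi}.

Several of our ingredients are classical. Telescoping over scales, with the
Cauchy--Schwarz inequality at each scale, goes back to Dudley~\cite{dudley};
see also~\cite{blg,dss,kloeckner}. A weighted Cauchy--Schwarz inequality is used
on unbounded space in~\cite{hk}. Gaussian lower tails for non-negative
variables can be found in~\cite{maurer}, and the use of Jensen's inequality for
averages of dependent variables in~\cite[Section~5]{hoeffding}. What we have not
seen elsewhere is the one-sided decomposition in Lemma~\ref{lem:round}, which
lets these tools give the tail bound on the whole space directly.

\section{Wasserstein Distance}\label{sec:wasserstein}
Fix any norm $\|\cdot\|$ on $\R^p$ and a Borel set $\Xi\subseteq\R^p$. For
distributions $\PP_1,\PP_2$ on $\Xi$ with finite first moments,
$\W(\PP_1,\PP_2)$ is the infimum of $\E\{\|\xi_1-\xi_2\|\}$ over all couplings
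of $\xi_1\sim\PP_1$ and $\xi_2\sim\PP_2$. Integrating against a coupling shows
that
\begin{equation}\label{eq:easy}
\E^{\PP_1}\{f\}\le \E^{\PP_2}\{f\}+L\,\W(\PP_1,\PP_2)
\end{equation}
whenever $f$ is $L$-Lipschitz on $\Xi$. The Kantorovich--Rubinstein
formula~\cite[Remark~6.5]{villani} states that
\begin{equation}\label{eq:dual}
\W(\PP_1,\PP_2)=\sup_f\big[\E^{\PP_1}\{f\}-\E^{\PP_2}\{f\}\big],
\end{equation}
where $f$ ranges over the $1$-Lipschitz functions on $\R^p$ with $f(0)=0$. The
triangle inequality for $\W$ is immediate from~\eqref{eq:dual}.

We write $N(\xi)$ for the $\ell_1$ norm of $\xi$, and fix $\kappa\ge1$ with
$N/\kappa\le\|\cdot\|\le\kappa N$. As usual, $v_+=\max\{v,0\}$ and
$v_-=\max\{-v,0\}$.

\section{Distributionally-Robust Learning from\\ Poisoned Data}\label{sec:main}
The setting is that of~\cite{farokhi}. A record is a pair
$\xi=(x,y)\in\Xi\subseteq\R^{p_x}\times\R^{p_y}$, and $p=p_x+p_y$. A model
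$\mathfrak{M}(\cdot;\theta)$ with parameter $\theta\in\Theta$ suffers the loss
$\ell_\theta(\xi):=\ell(\mathfrak{M}(x;\theta),y)$. Clean records follow $\PP$,
malicious records follow $\QQ$, and the poisoning rate is $\beta\in(0,1)$. The
training records $\xi_1,\dots,\xi_n$ are thus independent draws from
$\D:=(1-\beta)\PP+\beta\QQ$.

\begin{assumption}\label{ass:tail}
For some $a>1$, the quantity $A:=\E^{\D}\{\exp(\|\xi\|^a)\}$ is finite.
\end{assumption}

This assumption is in force throughout, and it gives $\PP$ and $\QQ$ finite
first moments. Let $\Dn:=\frac1n\sum_i\delta_{\xi_i}$ and
$J^*:=\inf_\theta\E^{\PP}\{\ell_\theta\}$. The goal is a trained parameter
$\hat\theta_n$ and a certificate $\hat J_n$ with
\begin{equation}\label{eq:guarantee}
\D^n\big\{J^*\le\E^{\PP}\{\ell_{\hat\theta_n}\}\le\hat J_n\big\}\ge1-\gamma.
\end{equation}
We allow any $\gamma\in(0,1)$; the choice in~\cite{farokhi} is $\gamma=\beta$.
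As there, the expected losses are assumed to be defined and the training
problems to have minimizers. The first training problem is
\begin{equation}\label{eq:dro}
\hat J_n:=\inf_{\theta\in\Theta}\;
\sup_{\mathbb{G}:\,\W(\mathbb{G},\Dn)\le\rho}\E^{\mathbb{G}}\{\ell_\theta\}.
\end{equation}

To choose $\rho$, we must bound $\W(\D,\Dn)$. Define the \emph{deficit} of a
function by
\[
\Delta(f):=\E^{\D}\{f\}-\E^{\Dn}\{f\}.
\]
For $s>0$, let $T_s:\R^p\to s\mathbb{Z}^p$ round every coordinate toward zero
to a multiple of $s$, that is,
$v\mapsto s\operatorname{sgn}(v)\lfloor|v|/s\rfloor$. Its cells are
$B_{s,z}:=\{\xi:T_s\xi=z\}$. Given a finest scale $h>0$, sums over $s$ and $z$
always run over
\[
s\in\{h,2h,4h,\dots\},\qquad z\in s\mathbb{Z}^p\setminus\{0\}.
\]
The first lemma is deterministic. It says that cells with too many samples can
be ignored.

\begin{lemma}\label{lem:round}
For every $h>0$,
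\[
\frac1\kappa\,\W(\D,\Dn)\le
2ph+\Delta(-N)+4p\sum_{s,z}s\,\Delta(\one_{B_{s,z}})_+ .
\]
\end{lemma}

\begin{proof}
Take $f$ as in~\eqref{eq:dual} and put $g:=f/\kappa+N$. Rounding toward zero
shrinks each coordinate without reversing its sign, so
$N(\xi)-N(T_s\xi)=N(\xi-T_s\xi)\le ps$. It changes $f/\kappa$ by at most
$N(\xi-T_s\xi)$. Hence
\begin{equation}\label{eq:monotone}
0\le g(\xi)-g(T_s\xi)\le2ps .
\end{equation}
Since $T_{2s}T_s=T_{2s}$, and $g(T_s\xi)=g(0)=0$ for large $s$, telescoping
gives
\[
g=(g-g\circ T_h)+\sum_{s,z}\big[g(z)-g(T_{2s}z)\big]\one_{B_{s,z}} .
\]
By~\eqref{eq:monotone}, the first term takes values in $[0,2ph]$ and each
bracket lies in $[0,4ps]$. All terms are non-negative and $g\le2N$ is
integrable, so we may apply $\Delta$ term by term to get
$\Delta(g)\le2ph+4p\sum_{s,z}s\,\Delta(\one_{B_{s,z}})_+$. Finally,
$\Delta(f)/\kappa=\Delta(g)+\Delta(-N)$, and we take the supremum over $f$.
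\end{proof}

The second lemma is a Chernoff bound for a sum of deficits. For a non-negative
function, its hypothesis involves only the second moment.

\begin{lemma}\label{lem:chernoff}
Let $(\varphi_j)$ be countably many functions with
$\E^{\D}\{\varphi_j^2\,e^{(\varphi_j)_-}\}\le1$, and let $w_j>0$ be weights
with $S:=\sum_jw_j<\infty$. For $0<t\le1$,
\[
\D^n\Big\{\sum_jw_j\,\Delta(\varphi_j)_+>tS\Big\}\le2e^{-nt^2/2}.
\]
\end{lemma}

\begin{proof}
Taylor's formula gives $e^v\le1+v+\frac12v^2e^{v_+}$, so
\[
\E^{\D}\{e^{-t\varphi_j}\}\le1-t\,\E^{\D}\{\varphi_j\}+t^2/2
\le\exp\big(-t\,\E^{\D}\{\varphi_j\}+t^2/2\big).
\]
By independence of the records, $\E\{e^{nt\Delta(\varphi_j)}\}\le e^{nt^2/2}$.
Since $e^{v_+}\le1+e^v$, we get
$\E\{e^{nt\Delta(\varphi_j)_+}\}\le2e^{nt^2/2}$. By Jensen's inequality, the
convex combination $Y:=\sum_j(w_j/S)\Delta(\varphi_j)_+$ also satisfies
$\E\{e^{ntY}\}\le2e^{nt^2/2}$. Now apply Markov's inequality to the event
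$Y>t$.
\end{proof}

It remains to add up the weights. Let $q:=\max\{p,2\}$. The radius used
in~\cite{farokhi} is
\[
\zeta(\gamma):=\psi\Big(\frac{\log(c_1/\gamma)}{c_2n}\Big),
\qquad
\psi(u):=\begin{cases}u^{1/q},&u\le1,\\ u^{1/a},&u>1.\end{cases}
\]

\begin{lemma}\label{lem:tail}
Let $p\ne2$ and $c_1=2$. There is $c_2>0$, depending only on $p$, $a$, $A$ and
$\kappa$, such that $\D^n\{\W(\D,\Dn)\le\zeta(\gamma)\}\ge1-\gamma$ for all
$n\ge1$ and $\gamma\in(0,1)$.
\end{lemma}

\begin{proof}
Put $u:=2\log(2/\gamma)/n$. It suffices to find $C=C(p,a,A,\kappa)\ge1$ such
that $\W(\D,\Dn)\le C\psi(u)$ with probability at least $1-\gamma$. Indeed, for
$b:=\max\{q,a\}$ the ratio $\psi(u)/u^{1/b}$ is non-decreasing, so
$C\psi(u)\le\psi(C^bu)$, and this equals $\zeta(\gamma)$ for $c_2=1/(2C^b)$.

\emph{The case $u\le1$.} Let $K:=(\E^{\D}\{e^{2N}\})^{1/2}\ge1$. Since $a>1$,
we have $K^2\le A\sup_{r\ge0}e^{2\kappa r-r^a}<\infty$. We apply
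Lemma~\ref{lem:chernoff} to the functions
\[
-\frac NK\ \text{ with weight }K,
\qquad
\frac{\one_{B_{s,z}}}{\sqrt{\D(B_{s,z})}}\ \text{ with weight }
4ps\sqrt{\D(B_{s,z})},
\]
omitting cells of probability zero, whose deficits are never positive. The
hypothesis is clear for the indicators, and it holds for $-N/K$ because
$N^2e^{N/K}\le e^{2N}$.

At a fixed scale $s$ the cells are disjoint, and $N\ge N(z)$ on $B_{s,z}$. The
Cauchy--Schwarz inequality and the identity
$\sum_{k\in\mathbb{Z}}e^{-2s|k|}=\coth s$ give
\[
\sum_z\sqrt{\D(B_{s,z})}
\le\Big(\sum_ze^{2N(z)}\D(B_{s,z})\Big)^{\frac12}
\Big(\sum_ze^{-2N(z)}\Big)^{\frac12}
\le K\sqrt{\coth^ps-1}.
\]
The function $s\sqrt{\coth^ps-1}$ is asymptotic to $s^{1-p/2}$ at zero and
decays exponentially at infinity. It is therefore $O(s^{1-p/2})$ on
$(0,\infty)$ for $p\ge3$, and $O(\min\{s^{1/2},s^{-1/2}\})$ for $p=1$. Summing
geometric series, the total weight for $h\le1$ is
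\begin{equation}\label{eq:weight}
S\le K+4pK\sum_ss\sqrt{\coth^ps-1}\le C_pK\,h^{1-q/2},
\end{equation}
where $C_p$ depends only on $p$. Choose $h=u^{1/q}$ and $t=\sqrt u=h^{q/2}$, so
that $2e^{-nt^2/2}=\gamma$. By Lemmas~\ref{lem:round} and~\ref{lem:chernoff},
with probability at least $1-\gamma$,
\[
\W(\D,\Dn)\le\kappa(2ph+tS)\le\kappa(2p+C_pK)\,u^{1/q}.
\]

\emph{The case $u>1$.} By~\eqref{eq:dual}, $\W(\D,\Dn)\le m+\hat m$, where
$m:=\E^{\D}\{\|\xi\|\}$ and $\hat m:=\frac1n\sum_i\|\xi_i\|$. Jensen's
inequality gives $m^a\le\log A$ and $n\hat m^a\le\sum_i\|\xi_i\|^a$, so
$\E\{e^{n\hat m^a}\}\le A^n$. By Markov's inequality, $\hat m^a\le u+\log A$
except with probability at most $e^{-nu}\le\gamma$. When this holds,
$\W(\D,\Dn)\le2(1+\log A)^{1/a}u^{1/a}$.
\end{proof}

The restriction $p\ne2$ is also made in~\cite{farokhi}. For $p=2$, the sum
in~\eqref{eq:weight} is $O(\log(2/h))$, and the same proof gives the bound
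$C\sqrt u\,\log(2/u)$ for $u\le1$.

From now on $p\ne2$, and $\zeta$ has the constants of Lemma~\ref{lem:tail}.
Both guarantees now follow as they do in~\cite{ek,farokhi}.

\begin{theorem}\label{thm:dro}
Let $\rho\ge\zeta(\gamma)+\beta\,\W(\QQ,\PP)$. The value $\hat J_n$ and any
minimizer $\hat\theta_n$ of~\eqref{eq:dro} satisfy~\eqref{eq:guarantee}.
\end{theorem}

\begin{proof}
Since $\D-\PP=\beta(\QQ-\PP)$, formula~\eqref{eq:dual} gives
$\W(\D,\PP)=\beta\,\W(\QQ,\PP)$. By Lemma~\ref{lem:tail} and the triangle
inequality,
\begin{equation}\label{eq:ball}
\D^n\{\W(\PP,\Dn)\le\rho\}\ge1-\gamma .
\end{equation}
On this event $\PP$ is one of the distributions $\mathbb{G}$ in~\eqref{eq:dro},
so $\E^{\PP}\{\ell_{\hat\theta_n}\}\le\hat J_n$. The other inequality
in~\eqref{eq:guarantee} holds by the definition of $J^*$.
\end{proof}

Suppose next that each $\ell_\theta$ is $L(\theta)$-Lipschitz on $\Xi$. The
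second training problem replaces the inner supremum by a penalty:
\begin{equation}\label{eq:reg}
\hat J_n:=\inf_{\theta\in\Theta}
\Big[\frac1n\sum_{i=1}^n\ell_\theta(\xi_i)+\rho L(\theta)\Big].
\end{equation}

\begin{theorem}\label{thm:reg}
Let $\rho\ge\zeta(\gamma)+\beta\,\W(\QQ,\PP)$. The value $\hat J_n$ and any
minimizer $\hat\theta_n$ of~\eqref{eq:reg} satisfy~\eqref{eq:guarantee}.
\end{theorem}

\begin{proof}
On the event in~\eqref{eq:ball}, inequality~\eqref{eq:easy} gives
$J^*\le\E^{\PP}\{\ell_\theta\}\le\E^{\Dn}\{\ell_\theta\}+\rho L(\theta)$ for
all $\theta$ at once. Take $\theta=\hat\theta_n$.
\end{proof}

With $\gamma=\beta$ and $\rho=\zeta(\beta)+\beta\,\W(\QQ,\PP)$, these are
Theorems~1 and~2 of~\cite{farokhi}.

\section{Application to Regression}\label{sec:regression}
To use Theorem~\ref{thm:reg}, one needs only a Lipschitz constant in $(x,y)$.
We record such constants for the models of~\cite{farokhi}. Let $p_y=1$,
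$\theta=(\omega,\omega_0)$ and $v=\omega^\top x+\omega_0$, and let
$\|\cdot\|_*$ be the dual norm.

\subsection{Linear Regression}
The residual $v-y$ is affine with gradient $(\omega,-1)$. For the loss $|v-y|$
we can therefore take $L(\theta)=\|(\omega,-1)\|_*$. For the loss
$\frac12(v-y)^2$ on a bounded set $\Xi$, factoring a difference of squares
gives $L(\theta)=\|(\omega,-1)\|_*\sup_\Xi|v-y|$. The entry $-1$ accounts for
changes in the label. It is absent from the corresponding formulas
in~\cite{farokhi}, but it is needed, as the case $\theta=0$ shows.

\subsection{Logistic Regression}
Here $y\in[0,1]$ and the loss is $\log(1+e^v)-yv$. Its derivative in $v$ lies
in $[-1,1]$, and its derivative in $y$ is $-v$. On a bounded set $\Xi$, the
mean value theorem on the convex hull of $\Xi$ gives
$L(\theta)=\|(\omega,0)\|_*+\|(0,1)\|_*\sup_\Xi|v|$.

\section{Conclusions and Future Work}\label{sec:conclusions}
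The poisoning guarantee of~\cite{farokhi}, together with the concentration
inequality on which it rests, follows from a telescoping sum and scalar
exponential moments. Adding the $\ell_1$ norm and rounding toward zero makes
every coefficient in that sum non-negative, which is why the cells can be
treated one at a time. We have not optimized $c_2$. It would be useful to know
whether a similar one-sided decomposition gives good numerical constants, or
shortens the proofs for Wasserstein distances of higher order.

\end{document}
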